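\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\gs}{\gamma_{\mathrm{sup}}}

\title{\LARGE Limits of Weak Supermodularity for Coalition-Proof Mechanisms:\\ Start-Up Costs and Multi-Unit Firms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Karaca and Kamgarpour bound the profit from collusion and shill bidding under the Vickrey-Clarke-Groves mechanism in terms of the supermodularity ratio of the market objective. We determine how far this guarantee extends when bidders have start-up costs or own several units. If the admissible bids are closed under adding start-up costs, then the worst-case ratio of any market is the reciprocal of an integer, mergers cannot lower it, and the coefficient in their collusion bound is optimal for that market. Ratios strictly between $1/2$ and $1$ thus require restricted bids, and we show that they need not survive mergers. If the ratio over units is at least a fixed $\gamma\in(0,1)$ and $m$ firms own two units each, then the smallest possible ratio over firms is $\exp\big(-(1+o(1))\sqrt{2\ln(1/\gamma)\ln m}\big)$ as $m\to\infty$. We find the sharp constant in the exponent for every fixed firm size. The rate is attained by linearly constrained markets with many supply types and capped bid prices.
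\end{abstract}

\section{Introduction}

Electricity markets are cleared by an optimization problem, and the payment rule determines whether the bids entering this problem reflect true costs. The Vickrey-Clarke-Groves (VCG) mechanism makes truthful bidding optimal for each participant acting alone. It may nevertheless reward losing bidders who collude, or a bidder who enters under several names~\cite{ausubel,yokoo}. Both manipulations are unprofitable when the optimal cost is a supermodular function of the set of bidders~\cite{kswk}. Network constraints and nonconvex bids often destroy this property.

Karaca and Kamgarpour~\cite{kk} proposed a quantitative substitute, the supermodularity ratio $\gs\in[0,1]$. They showed that either manipulation gains at most $\gs^{-1}-1$ times the cost reduction caused by the manipulating bids. They also proved $\gs\ge 1/k_{\mathrm{feas}}$, where $k_{\mathrm{feas}}$ is the largest number of bidders whose removal leaves the market feasible. On IEEE test systems with sampled quadratic bids they found values such as $0.76$ and $0.92$, which suggests that realistic markets may be nearly coalition-proof.

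These computations involve two choices. The bids come from a restricted family, although the model of~\cite{kk} admits start-up costs. Moreover, every generating unit is a separate bidder, although a firm typically owns several units, and the incentive guarantee of VCG applies to a firm when its units are paid as one bidder. For exact supermodularity the second choice is harmless, because a function that is supermodular over units is supermodular over firms. We ask what becomes of the ratio when either choice is dropped.

We obtain three results. First, suppose that the admissible bids are closed under adding start-up costs. We prove that the worst-case ratio equals $1/k$, where $k$ is the largest number of units that can act as perfect complements. This replaces the inequality $\gs\ge1/k_{\mathrm{feas}}$ by an identity and excludes all values strictly between $1/2$ and $1$. For such bids the ratio over firms is also at least $1/k$, and the coefficient $\gs^{-1}-1$ for collusion cannot be improved in any market.

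Second, we consider an arbitrary bid profile whose ratio over units is at least a fixed $\gamma\in(0,1)$. For fixed $r\ge2$ and $m\to\infty$ firms with at most $r$ units each, we prove that the ratio over firms is at least
\begin{equation}\label{eq:rate}
\exp\Big(-(1+o(1))\,\theta_r\sqrt{2\ln(1/\gamma)\ln m}\Big),
\end{equation}
where
\begin{equation}\label{eq:theta}
\theta_1=0,\qquad \theta_q=\tfrac12\Big(\theta_{q-1}+\sqrt{\theta_{q-1}^2+4}\Big)\quad(q\ge2).
\end{equation}
Thus $\theta_2=1$, $\theta_3=(1+\sqrt5)/2$ and $\theta_4\approx2.095$. The general bound of~\cite{kk} can be as small as $1/m$ here.

Third, we construct markets that attain~\eqref{eq:rate}, including the constant $\theta_r$, for all bids whose marginal prices lie below a cap. In these markets the profit of colluding firms, relative to the cost reduction, grows like the reciprocal of~\eqref{eq:rate}. In particular, a ratio of $0.99$ over units implies no constant bound for firms, even if every firm owns only two units.

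Let us relate these results to earlier work. Bogunovic, Zhao and Cevher~\cite{bzc} define the same ratio for nondecreasing functions, as a counterpart of the submodularity ratio of Das and Kempe~\cite{das}, and bound it by curvature and by condition numbers. Talwar~\cite{talwar} bounds the worst-case VCG overpayment in set systems by a combinatorial parameter. Roughgarden, Talgam-Cohen and Vondr\'ak~\cite{rtv} show that welfare guarantees can be fragile under a different, pointwise, relaxation of substitutability. Our parameter $k$ belongs to the tradition of measuring complementarity by the change of demand across a tie, as in the single-improvement property~\cite{gul}, demand types~\cite{baldwin} and near-substitutes~\cite{nguyen}. The passage from units to firms resembles the passage from sensitivity to block sensitivity, which coincide for monotone Boolean functions~\cite{nisan}. We are not aware of earlier results on the integrality of the supermodularity ratio or on its decay under grouping.

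Section~\ref{sec:mech} sets up the market and recalls the bounds of~\cite{kk}. Section~\ref{sec:main} proves the three results as Theorems~\ref{thm:int}, \ref{thm:low} and~\ref{thm:ex}. Section~\ref{sec:ex} gives two examples, the second of which treats large firms.

\section{Mechanism framework}\label{sec:mech}

We use the reverse auction of~\cite{kk}. There is a finite set $L$ of \emph{units} and there are $t$ types of supply. Unit $l$ has a true cost $c_l$ and submits a bid $b_l:\X_l\to\R_+$, where $0\in\X_l\subseteq\R^t_+$ and $b_l(0)=c_l(0)=0$. For a bid profile $\cB=\{b_l\}_{l\in L}$ and a set $S\subseteq L$, the \emph{market objective} is
\begin{equation}\label{eq:model}
\begin{split}
J_\cB(S)=\min_{x\in\prod_l\X_l,\ y}\ &\sum_{l\in S}b_l(x_l)+d(x,y)\\
\mathrm{s.t.}\quad &g(x,y)\le0,\quad x_l=0\ \ \forall l\notin S.
\end{split}
\end{equation}
The variables $y$ and the cost $d$ describe the operator's other actions, such as purchases in a second stage. We assume that the minimum is attained whenever the problem is feasible, and set $J_\cB(S)=\infty$ otherwise. The function $J_\cB$ is nonincreasing. We write $S_{-K}=S\setminus K$ and $S_{-l}=S\setminus\{l\}$.

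\subsection{Ownership and payments}

An \emph{ownership structure} is a partition $\cA=\{A_1,\dots,A_m\}$ of $L$ into \emph{firms}. The bid and the cost of a firm are the sums over its units. Let $x^*$ be the optimal allocation selected for $S=L$. The VCG mechanism with the Clarke pivot rule pays firm $i$
\[
\sum_{l\in A_i}b_l(x_l^*)+J_\cB(L_{-A_i})-J_\cB(L).
\]
The utility of the firm is this payment minus its true cost, and the firm \emph{loses} if it is allocated nothing. The objective as a function of the participating firms is
\[
J^\cA_\cB(I)=J_\cB\Big(\bigcup_{i\in I}A_i\Big),\qquad I\subseteq\{1,\dots,m\}.
\]
The partition into singletons gives the auction in which every unit is a bidder.

\subsection{The supermodularity ratio}

\begin{definition}[\cite{kk}]\label{def:ratio}
The \emph{supermodularity ratio} $\gs(J)$ of a nonincreasing function $J:2^L\to\R\cup\{\infty\}$ is the largest $\gamma\in[0,1]$ such that
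\[
\gamma\sum_{l\in K}\big[J(S_{-l})-J(S)\big]\le J(S_{-K})-J(S)
\]
for all $K\subseteq S\subseteq L$ with $J(S_{-K})<\infty$.
\end{definition}

We call $\gs(J_\cB)$ the \emph{unit ratio} and $\gs(J^\cA_\cB)$ the \emph{firm ratio}. For a nonempty class $\fB$ of bid profiles, the worst-case ratio is $\gs(\fB)=\inf_{\cB\in\fB}\gs(J_\cB)$.

Suppose that some bidders lose under the true profile $\cC$ and jointly deviate, producing the profile $\cB$. By~\cite[Theorem~1]{kk}, their total utility is at most
\begin{equation}\label{eq:kk}
(\gs^{-1}-1)\big[J_\cC(L)-J_\cB(L)\big].
\end{equation}
The gain from shill bidding obeys the same bound, with $J_\cC(L)$ replaced by the optimal cost without the manipulator. The proofs use the ratio only at $\cB$, and they use it over the entities that receive VCG payments. When firms are paid, the relevant quantity is therefore the firm ratio. By~\cite[Theorem~2]{kk}, it is always at least $1/m$.

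It will be convenient to work with the cost of an outage. We call a function $f:2^K\to\R_+$ \emph{$\gamma$-supermodular} if it is nondecreasing, $f(\emptyset)=0$, and
\begin{equation}\label{eq:f}
\gamma\sum_{l\in Y}\big[f(X\cup\{l\})-f(X)\big]\le f(X\cup Y)-f(X)\qquad\text{for all disjoint }X,Y\subseteq K.
\end{equation}
If $\gs(J)\ge\gamma$, $K\subseteq S$ and $J(S_{-K})<\infty$, then $f(X)=J(S_{-X})-J(S)$ is $\gamma$-supermodular on $2^K$. Conversely, if $J$ is finite and $X\mapsto J(L_{-X})-J(L)$ is $\gamma$-supermodular, then $\gs(J)\ge\gamma$.

\section{Limits of Approximate Coalition-Proofness}\label{sec:main}

We first determine the worst-case ratio when start-up costs are admissible. We then turn to restricted bids, bound the firm ratio from below, and construct markets that match the bound.

\subsection{Bids with start-up costs}

For $s\in\R^L_+$, let $\cB+s$ be the profile in which unit $l$ bids $b_l(x_l)+s_l$ for each $x_l\ne0$. A class $\fB$ is \emph{closed under start-up costs} if $\cB+s\in\fB$ for all $\cB\in\fB$ and $s\in\R^L_+$. The class of all bids is an example. With $s(T)=\sum_{l\in T}s_l$, we have
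\begin{equation}\label{eq:startup}
J_{\cB+s}(S)=\min_{T\subseteq S}\big[J_\cB(T)+s(T)\big].
\end{equation}
Indeed, a feasible point that dispatches exactly the units in $T$ costs at least $J_\cB(T)+s(T)$, and an optimal point for $J_\cB(T)$ costs at most this amount.

\begin{definition}
A nonempty set $K\subseteq S$ is \emph{unanimous} at $(\cB,S)$ if
\[
J_\cB(S)<J_\cB(S_{-l})=J_\cB(S_{-K})<\infty\qquad\forall l\in K.
\]
We denote by $k(\fB)$ the largest size of a set that is unanimous at some $(\cB,S)$ with $\cB\in\fB$. If there is no such set, we put $k(\fB)=1$.
\end{definition}

In words, losing one member of a unanimous set is as costly as losing all of them. Such a set has at most $k_{\mathrm{feas}}$ members.

\begin{theorem}\label{thm:int}
Consider any market~\eqref{eq:model} and any nonempty class $\fB$ closed under start-up costs. Let $k=k(\fB)$. Then,
\begin{itemize}
\item[(i)] $\gs(\fB)=1/k$.
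\item[(ii)] $\gs(J^\cA_\cB)\ge1/k$ for every $\cB\in\fB$ and every ownership structure $\cA$.
\item[(iii)] Let $k\ge2$ and $\delta\in(0,1)$, and let every unit be a bidder. There are $\cC,\cB\in\fB$ that differ only on a set of $k$ units, such that these units lose under the true profile $\cC$, and under $\cB$ obtain the total utility
\[
(k-1-\delta)\big[J_\cC(L)-J_\cB(L)\big]>0.
\]
\end{itemize}
\end{theorem}

The proof rests on the fact that removing one unit displaces at most $k$ winners.

\begin{lemma}\label{lem:one}
In the setting of Theorem~\ref{thm:int}, let $\cB\in\fB$ and $s\in\R_+^L$ be such that the finite values of $F(T)=J_\cB(T)+s(T)$ are pairwise distinct. For $S$ with $J_\cB(S)<\infty$, let $W(S)$ be the minimizer of $F$ over the subsets of $S$. If $A\subseteq S$ and $J_\cB(S_{-A})<\infty$, then
\[
|W(S)\setminus W(S_{-A})|\le k\,|W(S)\cap A|.
\]
\end{lemma}

\begin{proof}
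Deleting a unit outside the minimizer does not change the minimizer. Next, let $A=\{l\}$ with $l\in W(S)$, and write $T=W(S)$ and $T'=W(S_{-l})$. Choose $\eta>0$ such that $F(U)>F(T)+\eta$ for all $U\subseteq S$ with $U\ne T$. Raise $s_l$ by $F(T')-F(T)-\eta>0$, and denote the resulting vector and function by $s'$ and $F'$. Then
\[
F'(T)=F(T')-\eta,\qquad F'(U)\ge F(T')=F'(T')\quad\forall U\subseteq S,\ U\ne T.
\]
For $l\in U$ the inequality follows from the choice of $\eta$, and for $l\notin U$ it follows from the optimality of $T'$. Let $K=T\setminus T'$, which contains $l$. The sets $S_{-K}$ and $S_{-j}$, $j\in K$, contain $T'$ but not $T$. By~\eqref{eq:startup}, $J_{\cB+s'}$ equals $F(T')$ on all these sets, and it equals $F(T')-\eta$ on $S$. Hence $K$ is unanimous at $(\cB+s',S)$, and $|K|\le k$.

For general $A$, first delete $A\setminus W(S)$, which has no effect on the minimizer. Then delete the units of $A\cap W(S)$ one at a time. By the two cases above, each deletion removes at most $k$ units from the current minimizer.
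\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:int}]
(ii) Let $A_1,\dots,A_n\subseteq S$ be disjoint sets with union $K$, and suppose $J_\cB(S_{-K})<\infty$. We show that
\begin{equation}\label{eq:blocks}
\sum_{i=1}^n\big[J(S_{-A_i})-J(S)\big]\le k\big[J(S_{-K})-J(S)\big]
\end{equation}
for $J=J_\cB$. The right side of~\eqref{eq:startup} is continuous in $s$, and the hypothesis of Lemma~\ref{lem:one} fails only on finitely many hyperplanes. It therefore suffices to prove~\eqref{eq:blocks} for $J=J_{\cB+s}$ with $s$ as in the lemma.

We raise the start-up costs in $K$ together and integrate, in the manner of the diagonal formula of Aumann and Shapley~\cite{aumann}. For $\tau\ge0$, let $F_\tau(T)=J_\cB(T)+s(T)+\tau|T\cap K|$. The finite values of $F_\tau$ are distinct for all but finitely many $\tau$, and for these $\tau$ we write $W_\tau$ for the minimizers. Let $S_{-K}\subseteq U\subseteq S$. The function $\tau\mapsto\min_{T\subseteq U}F_\tau(T)$ is continuous and piecewise linear with slope $|W_\tau(U)\cap K|$. It equals $J(U)$ at $\tau=0$ and $J(S_{-K})$ for large $\tau$. Thus,
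\begin{equation}\label{eq:integral}
J(S_{-K})-J(U)=\int_0^\infty|W_\tau(U)\cap K|\,d\tau.
\end{equation}
Subtracting~\eqref{eq:integral} for $U=S_{-A_i}$ from~\eqref{eq:integral} for $U=S$ and applying Lemma~\ref{lem:one}, we get
\[
J(S_{-A_i})-J(S)\le\int_0^\infty|W_\tau(S)\setminus W_\tau(S_{-A_i})|\,d\tau\le k\int_0^\infty|W_\tau(S)\cap A_i|\,d\tau.
\]
Summing over $i$ and using~\eqref{eq:integral} for $U=S$ gives~\eqref{eq:blocks}.

(i) Part~(ii) for the partition into singletons gives $\gs(\fB)\ge1/k$. If $k=1$, this is an equality. Otherwise, a unanimous set of size $k$ inserted in Definition~\ref{def:ratio} gives $\gs(\fB)\le1/k$.

(iii) Let $K$ be unanimous at $(\cB',S)$ with $\cB'\in\fB$ and $|K|=k$. Obtain $\cB$ from $\cB'$ by adding a start-up cost larger than $J_{\cB'}(S_{-K})-J_{\cB'}(L)$ to every unit outside $S$. By~\eqref{eq:startup}, $J_\cB(U)=J_{\cB'}(U\cap S)$ for all $U\supseteq S_{-K}$, so $K$ is unanimous at $(\cB,L)$. Put $\eta=J_\cB(L_{-K})-J_\cB(L)>0$ and $\sigma=(1+\delta)\eta/k$. Obtain $\cC$ from $\cB$ by adding the start-up cost $\sigma$ to every unit in $K$.

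Under $\cC$, a feasible point that dispatches all of $K$ costs at least $J_\cB(L)+(1+\delta)\eta$. A point that dispatches a nonempty proper subset of $K$ costs at least $J_\cB(L)+\eta+\sigma$. The best point that avoids $K$ costs $J_\cB(L)+\eta$. Hence the units in $K$ lose, and $J_\cC(L)-J_\cB(L)=\eta$. Under $\cB$, every $l\in K$ is dispatched, since $J_\cB(L_{-l})>J_\cB(L)$. Its payment exceeds its bid by $\eta$, and its cost exceeds its bid by $\sigma$. The total utility is $k(\eta-\sigma)=(k-1-\delta)\eta$.
\end{proof}

Part~(iii) shows that the coefficient in~\eqref{eq:kk} is optimal market by market. Part~(i) shows that a single violation of supermodularity, however slight, forces the worst-case ratio down to $1/2$ or less once start-up costs are admitted. A ratio strictly between $1/2$ and $1$ is thus a property of a restricted class of bids. We next ask whether part~(ii) has an analogue for such classes.

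\subsection{A lower bound on the firm ratio}

For the submodularity ratio of a nondecreasing function, grouping the elements into blocks of size at most $r$ loses at most a factor $r$, because the marginal value of a block is at least the average marginal value of its elements. This argument does not apply to Definition~\ref{def:ratio}, since the outage of a firm may cost far more than the separate outages of its units.

From now on, $\gamma\in(0,1)$ and $\lambda=\ln(1/\gamma)$. The sequence~\eqref{eq:theta} is increasing and satisfies
\begin{equation}\label{eq:thetafacts}
\theta_q=\theta_{q-1}+1/\theta_q,\qquad q-1\le\theta_q^2\le2(q-1)\qquad(q\ge2).
\end{equation}
The inequalities follow from $\theta_q^2-\theta_{q-1}^2=1+\theta_{q-1}/\theta_q\in[1,2]$.

\begin{theorem}\label{thm:low}
Let $J:2^L\to\R\cup\{\infty\}$ be nonincreasing with $\gs(J)\ge\gamma$, where $\gamma\in(0,1)$. If $\cA$ consists of $m$ firms with at most $r$ units each, then
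\[
\gs(J^\cA)\ \ge\ \gamma\,\Big(1+\theta_r\sqrt{8\lambda^{-1}\ln m}\Big)^{-(r-1)}\exp\Big(-\theta_r\sqrt{2\lambda\ln m}\Big).
\]
\end{theorem}

\begin{proof}
Let $K\subseteq S$ be unions of firms with $J(S_{-K})<\infty$, and let $f(X)=J(S_{-X})-J(S)$ on $2^K$. The claimed bound is nonincreasing in $m$, so we may assume $K=A_1\cup\dots\cup A_m$. We must bound $\sum_if(A_i)$ in terms of $f(K)$. The case $f(K)=0$ is trivial, and otherwise we scale so that $f(K)=1$. Adding dummy units that do not affect $f$ preserves~\eqref{eq:f}. We may therefore assume that each firm has exactly $r$ units, listed in a fixed order.

Let $i_1,\dots,i_m$ be a uniformly random ordering of the firms. Let $X_{q,j}$ consist of the first $q$ units of each of the firms $i_1,\dots,i_j$, and define
\[
R_q(j)=\frac mj\,\E f(X_{q,j}),\qquad 0\le q\le r,\quad 1\le j\le m.
\]
Then $R_0(j)=0$, $R_q(j)\le m/j$, and $R_r(1)=\sum_if(A_i)$.

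\smallskip
(1) \emph{A recursion.} We claim that
\begin{equation}\label{eq:rec}
R_q(j)\le\gamma^{-1}R_q(n)+\frac nj\,R_{q-1}(n)\qquad(1\le q\le r,\ \ 1\le j\le n\le m).
\end{equation}
For $0\le h\le n$, put $Z_h=X_{q-1,n}\cup X_{q,h}$ and $H(h)=\E[f(Z_h)-f(Z_0)]\ge0$. Let $h<n$, and condition on the set $\{i_1,\dots,i_n\}$ and on $i_1,\dots,i_h$. Then $Z_h$ and $Z_n$ are determined, and $Z_{h+1}$ adds to $Z_h$ a uniformly random one of the $n-h$ units in $Z_n\setminus Z_h$. Thus~\eqref{eq:f} yields
\begin{equation}\label{eq:H}
\gamma H(h+1)\le\gamma H(h)+\frac{H(n)-H(h)}{n-h}.
\end{equation}
We prove $\gamma H(h)\le hH(n)/n$ by induction, starting from $H(0)=0$. If $H(h)\ge hH(n)/n$, the fraction in~\eqref{eq:H} is at most $H(n)/n$, and the induction hypothesis gives the claim for $h+1$. Otherwise, we bound the right side of~\eqref{eq:H} by $H(h)+(H(n)-H(h))/(n-h)$. This expression is nondecreasing in $H(h)$, and it equals $(h+1)H(n)/n$ when $H(h)=hH(n)/n$. The induction is complete. Since $X_{q,j}\subseteq Z_j$, we obtain
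\[
\E f(X_{q,j})\le\E f(Z_0)+H(j)\le\E f(X_{q-1,n})+\frac{j}{\gamma n}\,\E f(X_{q,n}).
\]
Multiplying by $m/j$ proves~\eqref{eq:rec}.

\smallskip
(2) \emph{Solving the recursion.} Let
\[
v_j=\sqrt{2\lambda\ln(m/j)},\qquad M_q(j)=R_q(j)e^{-\theta_qv_j},\qquad \mu_q=\gamma^{-1}\big(1+2\theta_rv_1/\lambda\big)^{q-1}.
\]
We show by induction on $q$ that $M_q(j)\le\mu_q$ for all $j$. For $q=1$, this is~\eqref{eq:rec} with $n=m$. For $q\ge2$, since $\mu_{q-1}\ge1$, it suffices to prove
\begin{equation}\label{eq:M}
M_q(j)\le1+2\mu_{q-1}\theta_qv_j/\lambda.
\end{equation}
We do so by downward induction on $j$. If $v_j<\lambda/\theta_q$, then $\theta_q\ge1$ gives
\[
R_q(j)\le m/j=e^{v_j^2/(2\lambda)}\le e^{\theta_qv_j},
\]
and~\eqref{eq:M} holds. Otherwise, put $v'=v_j-\lambda/\theta_q\ge0$ and $n=\lceil me^{-(v')^2/(2\lambda)}\rceil$. Then $j<n\le m$ and $v_n\le v'$, and
\[
\frac nj\le2\exp\Big(\frac{v_j^2-(v')^2}{2\lambda}\Big)\le2e^{v_j/\theta_q}.
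\]
By~\eqref{eq:rec} and~\eqref{eq:thetafacts},
\[
R_q(j)\le e^{\lambda}M_q(n)e^{\theta_qv'}+2e^{v_j/\theta_q}\mu_{q-1}e^{\theta_{q-1}v_j}=\big[M_q(n)+2\mu_{q-1}\big]e^{\theta_qv_j}.
\]
Inserting~\eqref{eq:M} for $n$ and using $v_n\le v_j-\lambda/\theta_q$ gives~\eqref{eq:M} for $j$.

Finally, $\sum_if(A_i)=R_r(1)\le\mu_re^{\theta_rv_1}$, which is the reciprocal of the claimed bound.
\end{proof}

\subsection{Markets attaining the lower bound}

The proof above loses a factor $\gamma$ at each of about $\sqrt{\ln m}$ scales, for fixed $\gamma$ and $r$. We now show that all these losses can occur in one market.

Let $f:2^L\to\R_+$ be nondecreasing with $f(\emptyset)=0$. Each unit $l$ supplies a quantity $x_l\in[0,1]$ of its own type, and the demand for each type is $1$. In a second stage, the operator can time-share backup contracts. Contract $X\subseteq L$ covers the types in $X$ and costs $f(X)+|X|$. The market is cleared by
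\begin{equation}\label{eq:market}
\begin{split}
\min_{x\in[0,1]^L,\ y\ge0}\ &\sum_{l\in L}b_l(x_l)+\sum_{X\subseteq L}\big(f(X)+|X|\big)y_X\\
\mathrm{s.t.}\quad&\sum_{X\subseteq L}y_X=1,\qquad x_l+\sum_{X\ni l}y_X\ge1\quad\forall l\in L.
\end{split}
\end{equation}
This is an instance of~\eqref{eq:model} with linear constraints and a linear second-stage cost. We call a profile \emph{capped} if $0\le b_l(x')-b_l(x)\le x'-x$ for all $l$ and all $0\le x\le x'\le1$. For example, quadratic bids with marginal prices in $[0,1]$ are capped.

\begin{lemma}\label{lem:market}
Let $f$ be $\gamma$-supermodular, let $\cA=\{A_1,\dots,A_m\}$ satisfy $\sum_if(A_i)>0$, and let $\cB$ be capped. Then the market~\eqref{eq:market} satisfies
\begin{equation}\label{eq:Jcap}
J_\cB(L_{-X})=f(X)+|X|+\sum_{l\notin X}b_l(1)\qquad\forall X\subseteq L,
\end{equation}
as well as $\gs(J_\cB)\ge\gamma$ and $\gs(J^\cA_\cB)\le(f(L)+|L|)/\sum_if(A_i)$.
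\end{lemma}

\begin{proof}
If $x_l=0$ for all $l\in X$, then $y$ is supported on supersets of $X$, so $\sum_Uf(U)y_U\ge f(X)$. Moreover, $\sum_U|U|y_U\ge\sum_l(1-x_l)$, and $b_l(x_l)+1-x_l\ge b_l(1)$. This proves that the left side of~\eqref{eq:Jcap} is at least the right side. Equality is attained by $y_X=1$ and $x_l=1$ for $l\notin X$. Consequently,
\[
J_\cB(L_{-X})-J_\cB(L)=f(X)+\sum_{l\in X}\big(1-b_l(1)\big).
\]
Adding a nonnegative additive function to $f$ preserves~\eqref{eq:f}, so $\gs(J_\cB)\ge\gamma$. The displayed value lies between $f(X)$ and $f(X)+|X|$. The bound on the firm ratio follows by taking the coalition of all firms in Definition~\ref{def:ratio}.
\end{proof}

\begin{theorem}\label{thm:ex}
Fix $\gamma\in(0,1)$, and let $r=r(m)\ge2$ satisfy $r=o(\ln m/(\ln\ln m)^2)$; in particular, $r$ may be constant. For all large $m$, there exist a market of the form~\eqref{eq:market}, an ownership structure $\cA$ with $m$ firms of $r$ units each, and a number
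\[
\Lambda\ge\exp\Big((1-o(1))\,\theta_r\sqrt{2\lambda\ln m}\Big)
\]
with the following properties. Here $\cB^0$ denotes the profile of zero bids.
\begin{itemize}
\item[(i)] Every capped profile $\cB$ satisfies $\gs(J_\cB)\ge\gamma$ and $\gs(J^\cA_\cB)\le1/\Lambda$.
\item[(ii)] There is a profile $\cC$ of linear true costs, with prices above the cap and with $\gs(J_\cC)=1$, under which all firms lose. By jointly bidding $\cB^0$, they obtain the total utility $\Lambda\,[J_\cC(L)-J_{\cB^0}(L)]>0$.
\item[(iii)] Suppose that one bidder owns all units and has zero costs. By entering under the $m$ identities $A_1,\dots,A_m$, it gains at least $\Lambda\,[J_{\cB^0}(\emptyset)-J_{\cB^0}(L)]$ over a single truthful bid.
\end{itemize}
\end{theorem}

The idea is to charge a weight $\omega_q(w)$ for the $q$th unit lost by a firm, where $w$ is the total outage cost. The weights increase in $q$ and decrease slowly in $w$. At cost $w$, at most $w/\omega_{q-1}(w)$ firms have lost $q-1$ units. Removing their next units multiplies the cost by at most about $\omega_q(w)/\omega_{q-1}(w)$. A single inequality~\eqref{eq:f} therefore tests $\omega_q$ only over this range, and $\omega_q$ may shrink by a factor close to $\gamma$ over every such range.

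To define the weights, fix $0<\alpha<\beta<\lambda$ and $\delta\in(0,1]$ such that
\begin{equation}\label{eq:delta}
\delta+(1+\delta)e^\beta\le e^\lambda.
\end{equation}
For $w\ge0$ and $1\le q\le r$, let $\bar w=\min\{m,\max\{1,w\}\}$ and
\begin{equation}\label{eq:weights}
\begin{gathered}
\omega_q(w)=e^{\theta_qv(w)},\qquad v(w)=\sqrt{\nu^2+2\alpha\ln(m/\bar w)},\\
\nu=\theta_r\max\Big\{\frac\alpha\delta,\ \frac{\ln(2r^2/\delta)+\beta^2/(2\alpha)}{\beta/\alpha-1}\Big\}.
\end{gathered}
\end{equation}
The weights are continuous and nonincreasing in $w$, and $1=\omega_1\le\omega_2\le\dots\le\omega_r$.

\begin{proposition}\label{prop:weights}
The following statements hold for $0<w\le w'$:
\begin{itemize}
\item[(i)] $\omega_q(w)-\omega_q(w')\le\delta\,\omega_q(w)\,(w'-w)/w$ for all $q$.
\item[(ii)] If $q\ge2$ and $w'/w\le(2r^2/\delta)\,\omega_q(w)/\omega_{q-1}(w)$, then $\omega_q(w)\le e^\beta\omega_q(w')$.
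\end{itemize}
\end{proposition}

These two estimates are proved in the appendix.

\begin{proof}[Proof of Theorem~\ref{thm:ex}]
Let $L$ be the disjoint union of $A_1,\dots,A_m$, each of size $r$. For $X\subseteq L$, let $N_q(X)$ be the number of firms with at least $q$ units in $X$, and put
\[
\Phi(X,w)=\sum_{q=1}^r\omega_q(w)N_q(X).
\]
We define $f(X)$ as the solution $w\ge0$ of $w=\Phi(X,w)$. This is an implicitly additive form of the kind used in production theory~\cite{hanoch}. The solution exists and is unique, because $\Phi$ is nonnegative, continuous and nonincreasing in $w$. Since $\Phi$ is nondecreasing in $X$, so is $f$, and $f(\emptyset)=0$.

\smallskip
(1) \emph{The function $f$ is $\gamma$-supermodular.} Fix disjoint $X,Y\subseteq L$, and write $w=f(X)$, $w'=f(X\cup Y)$ and $D=w'-w$. Let $Y_q$ consist of the units in $Y$ whose firm has exactly $q-1$ units in $X$, and let $P_q=|Y_q|\,\omega_q(w)$. For $l\in Y_q$ we have $f(X\cup\{l\})\ge w$, and hence
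\[
f(X\cup\{l\})\le\Phi(X\cup\{l\},w)=w+\omega_q(w).
\]
It therefore suffices to show that $\sum_qP_q\le e^\lambda D$.

The weights are nondecreasing in $q$, so
\[
w'=\Phi(X\cup Y,w')\ge\Phi(X,w')+\sum_q|Y_q|\,\omega_q(w').
\]
If $X\ne\emptyset$, then $w>0$, and Proposition~\ref{prop:weights}-(i) gives $\Phi(X,w)-\Phi(X,w')\le\delta\,\Phi(X,w)D/w=\delta D$. Thus $\Phi(X,w')\ge w-\delta D$, which also holds for $X=\emptyset$. It follows that
\begin{equation}\label{eq:actual}
\sum_q|Y_q|\,\omega_q(w')\le(1+\delta)D.
\end{equation}

Call $q$ \emph{light} if $P_q\le\delta D/r$, and \emph{heavy} otherwise. Let $q\ge2$ be heavy. Then $Y_q\ne\emptyset$, so $X\ne\emptyset$ and $w>0$. Furthermore, $|Y_q|\le rN_{q-1}(X)\le rw/\omega_{q-1}(w)$. Therefore,
\[
\frac{w'}w=1+\frac Dw\le1+\frac{rP_q}{\delta w}\le1+\frac{r^2}{\delta}\,\frac{\omega_q(w)}{\omega_{q-1}(w)}\le\frac{2r^2}{\delta}\,\frac{\omega_q(w)}{\omega_{q-1}(w)}.
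\]
Proposition~\ref{prop:weights}-(ii) gives $P_q\le e^\beta|Y_q|\,\omega_q(w')$. This inequality also holds for $q=1$, because $\omega_1$ is constant. Summing over the light and the heavy indices and using~\eqref{eq:actual} and~\eqref{eq:delta}, we conclude that
\[
\sum_qP_q\le\delta D+e^\beta(1+\delta)D\le e^\lambda D.
\]

\smallskip
(2) \emph{The values of $f$.} Let $\kappa=\sum_{q=1}^re^{\theta_q\nu}$. Since $f(L)\ge N_1(L)=m$, we have $v(f(L))=\nu$, and so $f(L)=\kappa m$. In general, $f(X)\ge\sum_qe^{\theta_q\nu}N_q(X)$, and deleting one unit from $X$ lowers this sum by at most $\kappa$. Hence,
\begin{equation}\label{eq:flin}
f(X)\ge\kappa m-\kappa|L_{-X}|.
\end{equation}

Let $a=f(A_1)=\dots=f(A_m)$, so that $a=\sum_q\omega_q(a)$. In the following estimates $\alpha,\beta,\delta$ are fixed and $m\to\infty$. By~\eqref{eq:thetafacts} and~\eqref{eq:weights}, both $\theta_r\nu$ and $\ln\kappa$ are $O(r\ln r)$, which is $o(\theta_r\sqrt{\ln m})$ by the assumption on $r$. From $1\le a\le r\,\omega_r(1)$ we get
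\[
0\le\ln a\le\ln r+\theta_r\nu+\theta_r\sqrt{2\alpha\ln m}=o(\ln m).
\]
Thus $v(a)^2\ge(1-o(1))\,2\alpha\ln m$, and $\ln a\ge\theta_rv(a)\ge(1-o(1))\,\theta_r\sqrt{2\alpha\ln m}$. We set
\[
\Lambda=\frac{a-(\kappa+1)r}{\kappa+r}.
\]
Since $\ln\kappa$ and $\ln r$ are $o(\ln a)$, we have $\ln\Lambda\ge(1-o(1))\,\theta_r\sqrt{2\alpha\ln m}$. This holds for every fixed $\alpha<\lambda$, with suitable $\beta$ and $\delta$. Letting $\alpha$ tend to $\lambda$ sufficiently slowly with $m$ gives the stated bound on $\Lambda$.

\smallskip
(3) \emph{The market.} Consider~\eqref{eq:market} with this $f$. Part~(i) follows from Lemma~\ref{lem:market}, which bounds the firm ratio by $(\kappa+r)/a\le1/\Lambda$.

For part~(ii), let $c_l(x_l)=(\kappa+2)x_l$. By~\eqref{eq:flin}, $f(X)+|X|\ge(\kappa+r)m-(\kappa+1)|L_{-X}|$. The constraints of~\eqref{eq:market} imply $\sum_X|L_{-X}|y_X\le\sum_lx_l$. Hence every feasible point costs at least $(\kappa+r)m+\sum_lx_l$ under $\cC$, while the point $x=0$, $y_L=1$ costs $(\kappa+r)m$. So all firms lose, and $J_\cC$ is constant with value $(\kappa+r)m$. In particular, $\gs(J_\cC)=1$.

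Under $\cB^0$ the optimal cost is $0$, which forces $y_\emptyset=1$ and $x_l=1$ for all $l$. By~\eqref{eq:Jcap}, each firm is paid $a+r$, and its true cost is $(\kappa+2)r$. The total utility is $m(a-(\kappa+1)r)=\Lambda(\kappa+r)m$, as claimed.

For part~(iii), a single truthful bid earns $J_{\cB^0}(\emptyset)-J_{\cB^0}(L)=(\kappa+r)m$. The $m$ identities, each bidding zero, earn $m(a+r)$. The gain is $m(a-\kappa)\ge\Lambda(\kappa+r)m$.
\end{proof}

If the same units were paid separately, the bounds of~\cite{kk} would limit the factor $\Lambda$ in parts~(ii) and~(iii) to $\gamma^{-1}-1$. For $r=2$, the shill bidder of part~(iii) therefore gains unboundedly more by splitting into pairs than by splitting into single units.

In the range of $r$ covered by Theorem~\ref{thm:ex}, the logarithm of the prefactor in Theorem~\ref{thm:low} has magnitude $O(r\ln\ln m)=o(\theta_r\sqrt{\ln m})$. The two theorems thus match.

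\begin{corollary}
Fix $\gamma\in(0,1)$ and let $2\le r=o(\ln m/(\ln\ln m)^2)$. Consider all markets~\eqref{eq:model} and bid profiles with unit ratio at least $\gamma$, and all ownership structures with $m$ firms of at most $r$ units. As $m\to\infty$, the infimum of the firm ratio is
\[
\exp\Big(-(1+o(1))\,\theta_r\sqrt{2\ln(1/\gamma)\ln m}\Big).
\]
\end{corollary}

\section{Examples}\label{sec:ex}

\subsection{A two-unit example for Theorem~\ref{thm:int}}

Two units each offer one indivisible block. The second-stage cost is \$92 if no block is accepted, \$50 if one is accepted, and \$0 if both are. At zero bids the ratio is $92/(50+50)=0.92$. If each unit bids a start-up cost of \$42, the objective becomes \$84 with both units and \$92 otherwise. The pair is now unanimous, and the ratio is $1/2$. Suppose the true costs are $\$(46+\epsilon)$ each, for a small $\epsilon>0$. Both units lose when truthful. By bidding \$42 they are paid \$50 each, for a total utility of $\$(8-2\epsilon)$. The bound~\eqref{eq:kk} with $\gs=1/2$ is \$8.

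The same collapse applies to the case studies of~\cite{kk}, taking the computations reported there as given. The values $0.76$ for the $14$-bus system and $0.92$ for the $118$-bus system with line limits each witness a violation of supermodularity. If start-up costs may be added to the sampled bids, both worst-case ratios are at most $1/2$ by Theorem~\ref{thm:int}. For the $14$-bus system, where $k_{\mathrm{feas}}=2$, the ratio is then exactly $1/2$.

\subsection{Firms of logarithmic size}

For larger firms, a fixed unit ratio below $1$ cannot improve the general bound $1/m$ by more than a constant factor.

\begin{proposition}\label{prop:large}
Let $\gamma\in(0,1)$, $m\ge2$ and $r\ge2\lambda^{-1}\ln m$. There is a market of the form~\eqref{eq:market} with $m$ firms of $r$ units in which every capped profile has unit ratio at least $\gamma$ and firm ratio at most $3/m$.
\end{proposition}

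\begin{proof}
Let $f_0(X)=\ln\big(\frac1m\sum_ie^{\lambda|X\cap A_i|}\big)$. Fix disjoint sets $X,Y$, and let $\pi$ be the probability vector with $\pi_i$ proportional to $e^{\lambda|X\cap A_i|}$. Adding one unit of firm $i$ to $X$ raises $f_0$ by $\ln(1+\pi_i(e^\lambda-1))\le\pi_i(e^\lambda-1)$. By Jensen's inequality,
\[
f_0(X\cup Y)-f_0(X)=\ln\sum_i\pi_ie^{\lambda|Y\cap A_i|}\ge\lambda\sum_i\pi_i|Y\cap A_i|.
\]
Since $\lambda/(e^\lambda-1)\ge e^{-\lambda}=\gamma$, the function $f=(2m/\lambda)f_0$ is $\gamma$-supermodular. It satisfies $f(L)=2mr$ and $f(A_i)\ge(2m/\lambda)(\lambda r-\ln m)\ge mr$. Lemma~\ref{lem:market} bounds the firm ratio by $3mr/(m^2r)=3/m$.
\end{proof}

\section{Conclusion}

The supermodularity ratio certifies different things depending on the bids over which it is taken. Over a class closed under start-up costs, it is the reciprocal of an integer, gives the optimal coefficient in the collusion bound, and remains valid under every ownership structure. Over a restricted class it can be close to $1$, but it then carries over to $m$ firms of fixed size $r\ge2$ only with a worst-case loss of $\exp(\Theta(\sqrt{\ln m}))$. We determined the leading constant in this exponent. A ratio estimated from sampled bids should therefore be computed over the firms that are actually paid.

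Our extremal markets use one supply type per unit and exponentially many second-stage variables, and we make no claim that the same decay occurs on realistic transmission networks. It is also open whether it can occur when the unit ratio is bounded below over all convex bids, without a price cap.

\appendix
\section{Proof of Proposition~\ref{prop:weights}}

\begin{proof}
Write $v=v(w)$ and $v'=v(w')$, so that $v\ge v'\ge\nu$. Clipping to $[1,m]$ does not increase the quotient $w'/w$, and hence
\begin{equation}\label{eq:vdiff}
v^2-(v')^2\le2\alpha\ln(w'/w).
\end{equation}

(i) By~\eqref{eq:vdiff} and $v+v'\ge2\nu$,
\[
1-\frac{\omega_q(w')}{\omega_q(w)}\le\theta_q(v-v')\le\frac{\theta_r\alpha}{\nu}\ln\frac{w'}w\le\delta\,\frac{w'-w}{w}.
\]
The last step uses $\nu\ge\theta_r\alpha/\delta$.

(ii) Suppose that $\omega_q(w)>e^\beta\omega_q(w')$. Then $0\le v'<v-\beta/\theta_q$. Since $\theta_q\ge1$, inequality~\eqref{eq:vdiff} gives
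\[
2\alpha\ln\frac{w'}w>\frac{2\beta v}{\theta_q}-\frac{\beta^2}{\theta_q^2}\ge\frac{2\beta v}{\theta_q}-\beta^2.
\]
Using $v/\theta_q\ge\nu/\theta_r$ and the definition of $\nu$, we obtain
\[
\ln\frac{w'}w>\frac v{\theta_q}+\Big(\frac\beta\alpha-1\Big)\frac\nu{\theta_r}-\frac{\beta^2}{2\alpha}\ge\frac v{\theta_q}+\ln\frac{2r^2}\delta.
\]
By~\eqref{eq:thetafacts}, $e^{v/\theta_q}=\omega_q(w)/\omega_{q-1}(w)$. This contradicts the hypothesis on $w'/w$.
\end{proof}

\end{document}
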